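# Limits of Optimal Learning with Anisotropic Gaussian SVMs: The Role of the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVMs with anisotropic Gaussian kernels are known to learn at the rate given by the effective smoothness, provided that the target function is smooth on all of $\mathbb R^d$. This paper determines how much of that guarantee survives when smoothness is assumed only on the input domain. For Lipschitz up to $C^{1,1}$ boundaries we find the exact worst-case exponents, both for the SVM and for the minimax risk. On some Lipschitz domains the SVM gains nothing from anisotropy, even with oracle-tuned bandwidths, while anisotropic Sobolev kernels are polynomially faster. Moreover, on certain convex polytopes and $C^\infty$ convex bodies no estimator attains the effective smoothness rate. In high dimension, these convex examples are asymptotically as hard as the worst Lipschitz and $C^{1,1}$ domains.

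## 1. Introduction

Kernel methods with one bandwidth per feature are a standard tool in regression. They can resolve the directions in which the target varies quickly and average over the others. Theory supports this practice: for a target with smoothness $\alpha_i$ in the $i$-th variable, the optimal rate depends on the harmonic mean $\alpha_0$ of the $\alpha_i$, called the *effective smoothness* [2, 3]. Up to logarithms, this rate is attained by Gaussian process priors [4], deep networks [5, 6] and, as Hang and Steinwart [1] showed, anisotropic Gaussian SVMs.

These results concern functions on a box or on $\mathbb R^d$. In particular, [1] allows a general input domain $X$, but its main theorem requires smoothness outside $X$ as well. For isotropic classes this costs nothing, because functions on Lipschitz domains can be extended [7]. Anisotropic extension theorems need a horn condition, which even a ball may violate [8, 9]. We ask what can be learned without it.

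Given an i.i.d. sample $D=((x_1,y_1),\dots,(x_n,y_n))$ from a distribution $\mathrm P$ on $X\times[-1,1]$, the goal is to estimate $f^*(x)=\mathbb E(y\mid x)$. The SVM is
$$
f_{D,\lambda,\gamma}=\operatorname*{arg\,min}_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\frac1n\sum_{j=1}^n(y_j-f(x_j))^2, \tag{1}
$$
where $H_\gamma$ is the Gaussian RKHS with bandwidths $\gamma=(\gamma_1,\dots,\gamma_d)$. As in [1], its values are clipped to $[-1,1]$.

Our first contribution is the exact worst-case exponent of this estimator on domains with boundary smoothness $\beta\in[1,2]$. The SVM behaves as if each $\alpha_i$ were capped at $\beta\min_j\alpha_j$. Our second contribution is the corresponding minimax exponent, which is strictly better whenever the cap is active. Both lower bounds use an oscillating boundary. Our third contribution shows that, in higher dimensions, oscillation is not needed. On a suitable convex polytope, functions that are rough along one axis and arbitrarily smooth along all the others are subject to the curse of dimensionality.

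Section 2 fixes the notation, and Section 3 states the results and compares them with earlier work. Section 4 contains the error analysis, Section 5 the proofs and Section 6 the conclusions. The Appendix proves the trace theorem behind the convex examples.

## 2. Preliminaries

Throughout, $d\ge2$, $X\subset\mathbb R^d$ is a bounded domain, $\mathrm P_X$ is uniform on $X$, and $1\le\alpha_1\le\dots\le\alpha_d$. We write $\widehat f$ for $f$ clipped to $[-1,1]$, and $\mathcal E(f)=\|f-f^*\|^2_{L_2(\mathrm P_X)}$ for the excess risk. We put $m=d-1$ and $\Lambda=\log n$, and we take $n$ sufficiently large.

Constants in $\lesssim$ and $\asymp$ may depend on $X$, $\boldsymbol\alpha$ and other fixed parameters, but not on $n$, $\lambda$, $\gamma$ or any scale parameter. A quantity is *negligible* if it is uniformly $O(n^{-s})$ for every $s$. Products of vectors are coordinatewise, and $R(x,\ell)=x+\prod_i[-\ell_i,\ell_i]$.

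Let $\mathcal X_1$ be the class of bounded Lipschitz domains. For $1<\beta\le2$, let $\mathcal X_\beta$ consist of the bounded domains $X=\{F>0\}$ for which $\nabla F$ is locally $(\beta-1)$-Hölder and does not vanish on $\partial X$. We call $X$ *strongly convex* if $F$ can be chosen in $C^2$ with negative definite Hessian.

### 2.1. Anisotropic Gaussian kernels and their RKHSs

For $\gamma\in(0,\infty)^d$ let $k_\gamma(x,z)=\exp(-\sum_i(x_i-z_i)^2/\gamma_i^2)$ and $V=\prod_i\gamma_i$. We regard $H_\gamma$ as a space of functions on $\mathbb R^d$, which does not change the solution of (1) on $X$. In terms of the unitary Fourier transform,
$$
\|f\|_{H_\gamma}^2=\pi^{-d/2}V^{-1}\int|\mathcal Ff(\omega)|^2\exp\Big(\sum_i\gamma_i^2\omega_i^2/4\Big)d\omega. \tag{2}
$$
Hence every $f\in H_\gamma$ is entire, and Plancherel's theorem and the Cauchy–Schwarz inequality give
$$
\|f\|_{L_2(\mathbb R^d)}^2\le\pi^{d/2}V\|f\|^2_{H_\gamma},\qquad |f(z)|\le\|f\|_{H_\gamma}\exp\Big(2\sum_i(\operatorname{Im}z_i)^2/\gamma_i^2\Big). \tag{3}
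$$

### 2.2. Anisotropic Besov spaces on domains

Fix integers $r_i>\alpha_i$. Let $\Delta_{t,i}f(x)$ be the $r_i$-th forward difference of $f$ with step $te_i$ if the segment $[x,x+r_ite_i]$ lies in $X$, and zero otherwise.

**Definition 1.** For $p\in\{2,\infty\}$, the seminorm of $B^{\boldsymbol\alpha}_{p,\infty}(X)$ is
$$
|f|_{\boldsymbol\alpha,p}=\max_i\sup_{t>0}t^{-\alpha_i}\|\Delta_{t,i}f\|_{L_p}.
$$
Let $\mathcal P_p(X)$ be the set of distributions with uniform $\mathrm P_X$ and $|f^*|_{\boldsymbol\alpha,p}\le1$. The minimax risk is $\mathcal M_{n,p}(X)=\inf_{f_D}\sup_{\mathrm P\in\mathcal P_p(X)}\mathbb E\,\mathcal E(f_D)$, where the estimator may depend on $X$ and $\boldsymbol\alpha$.

For smooth $f$ we have $\|\Delta_{t,i}f\|_p\lesssim\min\{\|f\|_p,\,t^{r_i}\|\partial_i^{r_i}f\|_p\}$. Therefore, for any $\varepsilon>0$,
$$
\|\partial_i^sf\|_{L_p(X)}\lesssim\varepsilon^{1-s/\alpha_i}\ \text{ for all } i \text{ and } s\in\{0,r_i\}\quad\Longrightarrow\quad|f|_{\boldsymbol\alpha,p}\lesssim1. \tag{4}
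$$

## 3. Main results

### 3.1. Convergence rates

We write rates as $n^{-2/(2+\kappa)}$, so that a larger $\kappa$ means a slower rate. With $\tilde\alpha_i=\min\{\alpha_i,\beta\alpha_1\}$, define
$$
\kappa_0=\sum_{i=1}^d\frac1{\alpha_i},\qquad \sigma_\beta=\sum_{i=1}^d\frac1{\tilde\alpha_i},\qquad \kappa_\beta=\max\Big\{\kappa_0,\ \sigma_\beta-\frac1{\alpha_1}\Big\}.
$$
The rate $n^{-2\alpha_0/(2\alpha_0+d)}$ of [1] corresponds to $\kappa_0$.

**Theorem 1.** *Let $\beta\in[1,2]$.*

*(i) For every $X\in\mathcal X_\beta$ there is $b>0$ such that, with $\lambda=n^{-b}$ and $\gamma_i=n^{-1/(\tilde\alpha_i(2+\sigma_\beta))}/\log n$, for all $\mathrm P\in\mathcal P_2(X)$ and $\tau\ge1$,*
$$
\mathcal E(\widehat f_{D,\lambda,\gamma})\lesssim\tau(\log n)^{2d+1}n^{-2/(2+\sigma_\beta)}
$$
*with probability at least $1-e^{-\tau}$.*

*(ii) There are a domain $X_\beta\in\mathcal X_\beta$ depending only on $d$ and $\beta$, distributions $\mathrm P_n\in\mathcal P_2(X_\beta)$ and a constant $C_d$ such that, for every fixed $b>0$, with $\mathrm P_n^n$-probability tending to one,*
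$$
\inf_{\lambda\ge n^{-b}}\ \inf_{\gamma\in(0,\infty)^d}\mathcal E(\widehat f_{D,\lambda,\gamma})\ge(\log n)^{-C_d}\,n^{-2/(2+\sigma_\beta)}.
$$

The infimum is taken after the data are drawn, so (ii) covers every data-dependent choice of parameters in this range. Since $\sigma_1=d/\alpha_1$, the worst-case rate on Lipschitz domains is $n^{-2\alpha_1/(2\alpha_1+d)}$, and a single bandwidth already attains it.

**Theorem 2.** *Let $\beta\in[1,2]$. For every $X\in\mathcal X_\beta$, and for the domain $X_\beta$ of Theorem 1,*
$$
\mathcal M_{n,2}(X)\lesssim(\log n)^2n^{-2/(2+\kappa_\beta)},\qquad \mathcal M_{n,2}(X_\beta)\gtrsim(\log n)^{-2(d-1)}n^{-2/(2+\kappa_\beta)}.
$$
*If $X$ is strongly convex, the upper bound holds with $\kappa_0$ in place of $\kappa_\beta$.*

We have $\sigma_\beta>\kappa_\beta$ exactly when $\alpha_d>\beta\alpha_1$. As an example, take $\boldsymbol\alpha=(2,8,8)$. The effective smoothness predicts the rate $n^{-8/11}$. On $X_1$ the minimax rate is $n^{-2/3}$ and the rate of the SVM is $n^{-4/7}$.

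The next theorem shows that strong convexity cannot be weakened to convexity, even for Hölder targets and infinitely smooth boundaries.

**Theorem 3.** *In each of the following cases there are a convex polytope (for $\beta=1$) and a convex domain with $C^\infty$ boundary (for $\beta=2$), depending only on $d$, on which $\mathcal M_{n,\infty}(X)\gtrsim n^{-2/(2+\kappa)}$.*

*(i) For $d\ge8$ and all $\boldsymbol\alpha$, with $c=1+\lceil\log_2(d-1)\rceil$,*
$$
\kappa=\frac{d-1-c}{2\beta(\alpha_1+c)}.
$$

*(ii) For $d\ge d_0$ and all $\boldsymbol\alpha$ with $\alpha_1\ge d/2$, where $d_0$ and $C$ are absolute constants,*
$$
\kappa=\Big(1-C\Big(\frac{\log d}{d}\Big)^{1/3}\Big)\frac{d}{\beta\alpha_1}.
$$

Neither exponent depends on $\alpha_2,\dots,\alpha_d$. For $\boldsymbol\alpha=(1,d,\dots,d)$ we have $\kappa_0<2$, whereas (i) gives $\kappa$ of order $d/\log d$. Already for a polytope in $\mathbb R^8$, (i) exceeds $\kappa_0$ when $\alpha_1>8$ and the other $\alpha_i$ are large.

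Part (ii) is asymptotically sharp. Indeed, $\kappa_1\le d/\alpha_1$ always holds, and $\kappa_2\le(d+1)/(2\alpha_1)$ holds when $\alpha_2\ge2\alpha_1$.

### 3.2. Rate analysis

We first compare Gaussian and Sobolev kernels. For an anisotropic Sobolev RKHS on $X$, Section 3.2 of [1] derives the rate $n^{-2\alpha_1/(2\alpha_1+d)}$. It describes this rate as optimal for $\alpha_1>d/2$, leaves its optimality open otherwise, and concludes that the Gaussian kernel is faster. By Theorem 2, this rate is not minimax on any Lipschitz domain unless all $\alpha_i$ coincide. Moreover, the comparison is reversed when both kernels are assessed under smoothness on $X$.

To see this, let $\boldsymbol\alpha\in\mathbb N^d$ with $\alpha_1>d/2$. Let $W^{\boldsymbol\alpha}(X)$ be the space of $f$ with $\partial^\nu f\in L_2(X)$ whenever $\sum_i\nu_i/\alpha_i\le1$. It is an RKHS with bounded kernel, and its norm dominates $|f|_{\boldsymbol\alpha,2}$. The eigenvalues $\mu_j$ of its integral operator are squared Kolmogorov widths, so Proposition 2(a) below gives $\mu_j\lesssim j^{-2/\kappa}$ for every $\kappa\in(\kappa_\beta,2)$. Under this eigenvalue bound, the clipped SVM with $\lambda=n^{-2/(2+\kappa)}$ learns targets in the RKHS at the rate $n^{-2/(2+\kappa)}$ [10]. On the other hand, the targets (8) used for Theorem 1(ii) are bounded in $W^{\boldsymbol\alpha}(X_\beta)$ by (7). The Sobolev kernel is therefore polynomially faster on these targets whenever $\alpha_d>\beta\alpha_1$.

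This does not contradict the main theorem of [1], which assumes smoothness on $\mathbb R^d$. We also note that the modulus in [1] takes a supremum over parallel lines, so its class lies between our classes for $p=\infty$ and $p=2$. Our upper bounds and Theorem 3 thus apply to it. So do the lower bounds for $\beta=1$, whose targets satisfy the required bounds on every line.

Earlier lower bounds for kernel methods have other causes. Suzuki and Nitanda [5] show that linear estimators on a cube are suboptimal for integrability $p<2$. Here $p=2$, and another kernel attains the worst-case minimax exponent. Beaglehole, Belkin and Pandit [11] allow adaptive bandwidths but study interpolation.

The closest analytic results are those of Netrusov and Safarov [12] and of Dai and Prymak [13]. The former show that boundary protrusions can destroy Weyl's law for the Neumann Laplacian on sufficiently rough Hölder domains, and $X_\beta$ adapts this idea. With anisotropy, the effect persists on $C^{1,1}$ domains. The latter show that directional Whitney inequalities in $L_\infty$ can fail at the tip of a convex cone, although they hold on $C^2$ domains. Theorem 3 concerns the exponent of the rate and also applies to $C^\infty$ domains. The ratio $\alpha_d/\alpha_1=2$ is familiar from the weak horn condition for a disc [8].

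## 4. Error Analysis

### 4.1. Bounding the sample error term

Propositions 1 and 2 and Lemma 1 of [1], applied after rescaling $X$ and with entropy parameter $1/\log n$, give the following oracle inequality. If $\gamma\in(0,1]^d$, $\lambda\ge n^{-b}$, $\tau\ge1$ and $f_0\in H_\gamma$ satisfies $\sup_X|f_0|\lesssim1$, then with probability at least $1-e^{-\tau}$,
$$
\mathcal E(\widehat f_{D,\lambda,\gamma})\lesssim\lambda\|f_0\|^2_{H_\gamma}+\mathcal E(f_0)+\frac{\Lambda^{d+1}}{nV}+\frac\tau n. \tag{5}
$$
Our first proposition shows that neither tuning nor clipping removes the term $1/(nV)$.

**Proposition 1.** *Fix closed cubes $U_0,U_1\subset X$ and constants $a,b,\theta>0$. Let $y=f^*(x)+\xi/2$, where $\xi$ is an independent uniform sign, $|f^*|\le1/2$, $f^*=0$ on $U_0$ and $f^*=\theta$ on $U_1$. With probability tending to one, uniformly in $f^*$,*
$$
\mathcal E(\widehat f_{D,\lambda,\gamma})\gtrsim\Lambda^{-8d-4}\min\{1,(nV)^{-1}\}\qquad\text{for all }\lambda\ge n^{-b},\ \gamma\in(0,n^{-a}]^d.
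$$

### 4.2. Bounding the approximation error term

**Proposition 2.** *Let $X\in\mathcal X_\beta$.*

*(a) For $0<\varepsilon\le1/2$ there is a linear space $\mathcal S$ of dimension $\lesssim\varepsilon^{-\kappa_\beta}\log(1/\varepsilon)$ such that $\inf_{g\in\mathcal S}\|f-g\|^2_{L_2(X)}\lesssim\varepsilon^2\log(1/\varepsilon)$ for all $f\in L_2(X)$ with $|f|_{\boldsymbol\alpha,2}\le1$. For strongly convex $X$, $\kappa_0$ may replace $\kappa_\beta$.*

*(b) Let $\varepsilon=n^{-1/(2+\sigma_\beta)}$ and $\gamma_i=\varepsilon^{1/\tilde\alpha_i}/\Lambda$. If $|f|_{\boldsymbol\alpha,2}\le1$ and $|f|\le1$, there is $f_0\in H_\gamma$ with $\|f-f_0\|_{L_2(X)}\lesssim\varepsilon$, $\sup_X|f_0|\lesssim1$ and $\|f_0\|_{H_\gamma}\le n^C$.*

For the converse we now construct the domain $X_\beta$. Write $x=(x_1,x')$ with $x'\in\mathbb R^m$. Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$, and let $\varphi_I$ be its affine rescaling to an interval $I$. Fix also a smooth convex function $\chi\ge0$ on $\mathbb R^m$ that vanishes on $[-2,2]^m$ and tends to infinity at infinity.

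For all large $k$, choose disjoint intervals $I_k\subset[0,1]$ of length $\asymp k^{-2}$, each tiled by intervals of length $2^{-k}$. On every cube $Q=Q_2\times\dots\times Q_d$ of the resulting tiling of $I_k^m$, put $\psi(x')=2^{-k\beta}\prod_{i\ge2}\varphi_{Q_i}(x_i)$. Elsewhere put $\psi=0$. The bumps have disjoint supports, so $\psi$ is Lipschitz, and $\nabla\psi$ is $(\beta-1)$-Hölder if $\beta>1$. Thus
$$
X_\beta=\{x:(x_1+1-\psi(x'))^2+\chi(x')<1\}
$$
belongs to $\mathcal X_\beta$. Over $[-2,2]^m$ it is given by $\psi(x')-2<x_1<\psi(x')$.

Fix a scale $k$ and set
$$
w=2^{-k},\qquad h=w^\beta,\qquad\varepsilon=h^{\alpha_1},\qquad\ell_i=\varepsilon^{1/\tilde\alpha_i}=\min\{\varepsilon^{1/\alpha_i},w\}.
$$
For $i\ge2$, split the middle half of every tile of $I_k$ into $\lceil w/\ell_i\rceil$ equal intervals. This gives a family $\mathcal J_i$ of $\asymp k^{-2}/\ell_i$ intervals of length $\asymp\ell_i$. For $J=J_2\times\dots\times J_d$ with $J_i\in\mathcal J_i$, let $Q(J)$ be the cube containing $J$, and define on $X_\beta$
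$$
g_J(x)=\varepsilon h^{-1/2}\varphi(x_1/h)\,\mathbf 1_{Q(J)}(x')\prod_{i\ge2:\ \ell_i<w}\varphi_{J_i}(x_i). \tag{6}
$$
Since $\psi$ vanishes on $\partial Q(J)$, the jumps of this function lie outside $X_\beta$, and $g_J\in C^\infty(X_\beta)$.

The functions $g_J$ have disjoint supports. Each equals $\varepsilon h^{-1/2}\le1$ on the concentric half-size copy of the box $(0,h)\times J\subset X_\beta$, which we call its *core*. Every signed sum $f=\sum_J\pm g_J$ is supported in $\{0<x_1<h\}$, and $\partial_if=0$ if $i\ge2$ and $\ell_i=w$. Hence
$$
\|\partial^\nu f\|_{L_2(X_\beta)}\lesssim\varepsilon^{1-\sum_i\nu_i/\alpha_i}\qquad\text{for each fixed }\nu. \tag{7}
$$

Now choose $k$ with $\varepsilon^{2+\sigma_\beta}\asymp1/n$. Fix disjoint closed cubes $U_0,U_1,U_2$ in $X_\beta\cap\{x_1<0\}$. Let $\chi_1,\chi_2$ be smooth cutoffs equal to one on $U_1,U_2$ respectively, with disjoint supports in $(X_\beta\cap\{x_1<0\})\setminus U_0$. Number each $\mathcal J_i$ from left to right, and let $\iota(J)$ be the sum of the numbers of $J_2,\dots,J_d$. Define $\mathrm P_n$ by $y=f^*(x)+\xi/2$ with
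$$
f^*=\theta\Big(\chi_1+\varepsilon\chi_2\sin(x_1/h)+\sum_J(-1)^{\iota(J)}g_J\Big). \tag{8}
$$
By (4) and (7), a small constant $\theta$ ensures $|f^*|\le1/2$ and $\mathrm P_n\in\mathcal P_2(X_\beta)$.

**Proposition 3.** *Let $f^*$ be given by (8) and fix $b>0$. If $\gamma_i\ge\Lambda^5\ell_i$ for some $i$, then $\mathcal E(\widehat f)\gtrsim\Lambda^{-2m}\varepsilon^2$ for all $f$ with $\|f\|_{H_\gamma}\le n^b$.*

## 5. Proofs

We write $B(z)=R(z,\Lambda\gamma)$. Note that $k_\gamma(\cdot,z)\le e^{-\Lambda^2}$ outside $B(z)$.

**Lemma 1.** *Let $\|f\|_{H_\gamma}\le n^b$. On every $B(z)$, $f$ is uniformly within $e^{-\Lambda^2}$ of a polynomial of degree at most $\Lambda^3$. Moreover,*
$$
\sup_{B(z)}|\widehat f|^2\lesssim\frac{\Lambda^{6d}}{|B(z)|}\int_{B(z)}|\widehat f|^2+e^{-2\Lambda^2}.
$$

*Proof.* By (3), the function $u\mapsto f(z+\Lambda\gamma u)$ is bounded by $n^be^{8d\Lambda^2}$ on the polydisc of radius 2. By Cauchy's estimate, its homogeneous Taylor term of degree $q$ is at most $2^{-q}n^be^{8d\Lambda^2}$ on $[-1,1]^d$. Truncation at degree $\Lambda^3$ gives the required polynomial $p$.

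By Markov's inequality, the partial derivatives of $p$ on $[-1,1]^d$ are at most $\Lambda^6\sup|p|$. Hence $|\widehat p|\ge\frac12\sup|\widehat p|$ on a fraction $\gtrsim\Lambda^{-6d}$ of the cube. The second claim follows because clipping is 1-Lipschitz. ∎

*Proof of Proposition 1.* Write $f=f_{D,\lambda,\gamma}$. Comparing with the zero function in (1) gives $\|f\|_\infty^2\le\|f\|_{H_\gamma}^2\le1/\lambda\le n^b$. The first-order condition for (1) is
$$
n\lambda f(z)=\sum_j(y_j-f(x_j))k_\gamma(x_j,z),\qquad z\in\mathbb R^d. \tag{9}
$$

If $\lambda\ge\Lambda V$, then (3) gives $\|f\|_{L_2}^2\lesssim1/\Lambda$. If $nV\le\Lambda^{-d-1}$, then (9) shows that $f$ is negligible outside $\bigcup_jB(x_j)$, a set of volume $\lesssim1/\Lambda$. In both cases the error on $U_1$ is $\gtrsim1$. We may therefore assume
$$
\lambda<\Lambda V,\qquad nV>\Lambda^{-d-1}, \tag{10}
$$
and hence $\gamma\in G:=[n^{-2},n^{-a}]^d$.

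Let $U$ be the concentric half-size copy of $U_0$, and put $S(z)=\sum_j\xi_jk_\gamma(x_j,z)$. We claim that, with probability tending to one,
$$
\int_US(z)^2dz\gtrsim nV\qquad\text{for all }\gamma\in G. \tag{11}
$$
The diagonal terms of the square contribute $\gtrsim V\,\#\{j:x_j\in U\}$, which is $\gtrsim nV$ by the law of large numbers. The remaining terms are
$$
Z=\sum_{j\ne l}\xi_j\xi_l\Gamma(x_j,x_l),\qquad\Gamma(x,\bar x)=\int_Uk_\gamma(x,z)k_\gamma(\bar x,z)\,dz.
$$
For $I\subset\{1,\dots,d\}$, let $\partial^I$ denote one derivative in each $\log\gamma_i$ with $i\in I$. Polynomial factors can be absorbed into a wider Gaussian, so $|\partial^I\Gamma|\lesssim Vk_{4\gamma}$. Independence of the signs then gives $\mathbb E|\partial^IZ|^2\lesssim n^2V^3$.

In the variables $\log\gamma_i$, cover $G$ by $O(\Lambda^d)$ unit cubes. On each of them, $V$ varies by a bounded factor and $\sup|Z|\le\sum_I\int|\partial^IZ|$. It follows that
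$$
\mathbb E\sup_G\frac{|Z|}{nV}\lesssim\Lambda^dn^{-ad/2}\to0,
$$
which proves (11).

By the relative Vapnik–Chervonenkis inequality [14, Theorem 5.1], with probability tending to one every axis-parallel box $B$ contains $\lesssim n|B|+\Lambda$ sample points. By (10), the number $N(z)$ of sample points in $B(z)$ then satisfies $n\lambda+N(z)\lesssim\Lambda^{d+2}nV$.

For $z\in U$ we have $B(z)\subset U_0$, and $y_j=\xi_j/2$ there. Up to negligible terms, (9) gives $|S(z)|\le2(n\lambda+N(z))\sup_{B(z)}|f|$, and trivially $|S(z)|\le N(z)$. Combining these two bounds accounts for the clipping:
$$
|S(z)|\lesssim\Lambda^{d+2}nV\sup_{B(z)}|\widehat f|+\text{negligible}.
$$
Square this inequality, apply Lemma 1 and integrate over $U$. Together with (11), this yields
$$
nV\lesssim\Lambda^{8d+4}(nV)^2\int_{U_0}|\widehat f|^2 .
$$
Since $f^*=0$ on $U_0$, the proposition follows. ∎

For Proposition 2 we use the standard device of chaining boxes along a cone. Fix $\rho\in(0,1/2]$. Call $x\in X$ *$\ell$-regular* if there is $v\in[-1,1]^d$ such that
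$$
R(y+t\ell v,\rho t\ell)\subset X\qquad\text{for all }y\in X\cap R(x,\rho\ell),\ 0<t\le1.
$$
The *$\ell$-grid* consists of boxes $Q$ with sides $\rho\ell_i/10$, and $3Q$ denotes the concentric triple of $Q$.

**Lemma 2.** *Let $|f|_{\boldsymbol\alpha,2}\le1$. For each $Q$ in the $\ell$-grid such that $3Q$ contains an $\ell$-regular point, there is a polynomial $p_Q$, of degree less than $r_i$ in each $x_i$, such that*
$$
\sum_Q\|f-p_Q\|^2_{L_2(X\cap3Q)}\lesssim\sum_i\ell_i^{2\alpha_i},\qquad\sup_{3Q}|p_Q|\lesssim\|f\|_\infty.
$$

*Proof.* For a box $R\subset X$, let $\pi_R$ be the $L_2(R)$-projection of $f$ onto these polynomials. Put
$$
W_t(z)=\sum_i\frac1{t\ell_i}\int_0^{t\ell_i}|\Delta_{s,i}f(z)|^2ds,
$$
and let $M_t(y)^2$ be the mean of $W_t$ over $R(y,2t\ell)$. By Fubini's theorem, $\|M_t\|_{L_2}^2\le\sum_i(t\ell_i)^{2\alpha_i}$.

On an interval $I$, the averaged Whitney inequality bounds the squared $L_2$-distance of a function from the polynomials of degree less than $r$ by $C|I|^{-1}\int_0^{|I|}\|\Delta_s^rg\|_2^2\,ds$, with differences taken inside $I$ [15, Chapter 6]. The projection defining $\pi_R$ is a product of commuting univariate orthogonal projections. Applying the inequality in each variable, we obtain
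$$
|R|^{-1/2}\|f-\pi_R\|_{L_2(R)}\lesssim M_t(y) \tag{12}
$$
for every box $R\subset X\cap R(y,2t\ell)$ with half-sides $\rho t\ell$.

Let $x\in3Q$ be regular with vector $v$. Put $R_{-1}=R(x+\ell v,\rho\ell)$ and $p_Q=\pi_{R_{-1}}$. Equivalence of norms on polynomials gives the supremum bound.

For $y\in X\cap3Q$ and $j\ge0$, put $t_j=(1-\rho/2)^j$ and $R_j=R(y+t_j\ell v,\rho t_j\ell)$, and set $t_{-1}=1$. For $j\ge-1$, the box $R_j$ lies in $X\cap R(y,2t_j\ell)$, and $R_j\cap R_{j+1}$ contains a box with half-sides $\rho t_j\ell/2$. Equivalence of norms and (12) give
$$
|\pi_{R_j}(y)-\pi_{R_{j+1}}(y)|\lesssim M_{t_j}(y)+M_{t_{j+1}}(y).
$$
At Lebesgue points we have $\pi_{R_j}(y)\to f(y)$. Hence $|f-p_Q|\lesssim\sum_{j\ge0}M_{t_j}$ almost everywhere on $X\cap3Q$. The boxes $3Q$ have bounded overlap, and the bounds on $\|M_{t_j}\|_{L_2}$ decay geometrically. This proves the lemma. ∎

*Proof of Proposition 2.* Put $h_i=\varepsilon^{1/\alpha_i}$ and $\ell_i(\eta)=\min\{h_i,\eta^{1/\beta}\}$. Let $\eta$ range over the $O(\log(1/\varepsilon))$ numbers $2^jh_1\le1$ with $j\ge0$. We first define *$\eta$-good* points so that, for fixed small $\vartheta$ and $\rho$:

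1. Every $x\in X$ is $h_1$-good.
2. Every $\eta$-good point is $\vartheta\ell(\eta)$-regular.
3. If $X(\eta)$ is the set of points whose largest good value is $\eta$, then $N_\eta=\bigcup_{x\in X(\eta)}R(x,\vartheta\ell(\eta))$ has volume $\lesssim\eta$.

Property 3 is trivial for the largest $\eta$, which exceeds $1/2$.

For $\beta=1$, call $x$ $\eta$-good if $\eta=h_1$ or $\operatorname{dist}(x,\partial X)\ge\eta$. Since $\ell(h_1)=(h_1,\dots,h_1)$, property 2 for $\eta=h_1$ is the uniform cone property of Lipschitz domains. For larger $\eta$ it holds with $v=0$. Property 3 holds because $N_\eta$ lies within $O(\eta)$ of $\partial X$.

For $\beta>1$, scale $F$ so that $|F|+\sum_i|\partial_iF|\ge1$ near $\overline X$. Write $\ell=\ell(\eta)$ and $s(x)=\sum_i\ell_i|\partial_iF(x)|$, and call $x$ $\eta$-good if $F(x)+s(x)\ge\eta$. Property 1 follows from $\ell_i(h_1)\ge h_1$. For sufficiently small $\vartheta\le1/4$,
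$$
\sum_i\ell_i|\partial_iF(z)-\partial_iF(x)|\le C\vartheta^{\beta-1}\eta\le\eta/8\qquad\text{for }z\in R(x,2\vartheta\ell).
$$

Let $x$ be good and take $\rho=1/2$. If $s(x)<\eta/2$, then $F(x)>\eta/2$, and $F>0$ on this whole box. Otherwise take $v_i=\operatorname{sign}\partial_iF(x)$. For $u\in v+[-\frac12,\frac12]^d$, the derivative of $F$ in the direction $\ell u$ is at least $\eta/4-3\eta/16>0$ on the box. In both cases property 2 follows.

If $x$ is not $2\eta$-good, then $F(x)+s(x)<2\eta$. Hence
$$
|F|+\sum_i\ell_i|\partial_iF|\le3\eta\qquad\text{on }N_\eta, \tag{13}
$$
and this gives property 3.

(a) Let $\mathcal S$ consist of the functions that, for each $\eta$ and each $Q$ in the $\vartheta\ell(\eta)$-grid, agree on $Q\cap X(\eta)$ with a polynomial as in Lemma 2. By that lemma, each $\eta$ contributes a squared error $\lesssim\varepsilon^2$.

The grid boxes meeting $X(\eta)$ lie in $N_\eta$, so their number is $\lesssim\eta/\prod_i\ell_i(\eta)$. The logarithm of this expression is convex in $\log\eta$. The expression equals $\varepsilon^{-(\sigma_\beta-1/\alpha_1)}$ at $\eta=h_1$ and $\varepsilon^{-\kappa_0}$ at $\eta=1$. It is therefore at most $\varepsilon^{-\kappa_\beta}$.

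Now let $X$ be strongly convex, take $\beta=2$, and put $I=\{i:\ell_i=\sqrt\eta\}$. By (13), $|\partial_iF|\lesssim\sqrt\eta$ on $N_\eta$ for $i\in I$. By strong concavity of $F$, each section of $N_\eta$ with the other coordinates fixed has diameter $\lesssim\sqrt\eta$. Thus $|N_\eta|\lesssim\prod_{i\in I}\ell_i$, and the number of boxes is $\lesssim\prod_{i\notin I}h_i^{-1}\le\varepsilon^{-\kappa_0}$.

(b) Apply Lemma 2 with $\ell=\vartheta\ell(h_1)=\vartheta\Lambda\gamma$, for which all points of $X$ are regular. Put $p_Q=0$ if $3Q$ misses $X$. Let $\phi$ be the centred Gaussian density with standard deviations $\gamma_i$, and set
$$
f_0=\sum_Q(\mathbf 1_Q*\phi)\,p_Q.
$$
The weights are nonnegative and sum to one. At $x\in X$, the boxes with $x\notin3Q$ have negligible total weight, and all $p_Q$ have coefficients of size $n^{O(1)}$. Thus, up to a negligible term, $f_0(x)$ is a convex combination of the values $p_Q(x)$ with $x\in3Q$. Lemma 2 now gives the first two bounds.

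Finally, $|\mathcal Ff_0(\omega)|\le n^C(1+|\omega|)^C\exp(-\sum_i\gamma_i^2\omega_i^2/2)$, and (2) gives the third bound. ∎

*Proof of Proposition 3.* If $i\ge2$, consider the lines parallel to $e_i$ that pass through the cores, and put $A=\theta\varepsilon h^{-1/2}$. If $i=1$, consider the lines parallel to $e_1$ that pass through $U_2$, and put $A=\theta\varepsilon/2$.

Each such line contains $N\gtrsim\Lambda^{-2}/\ell_i$ disjoint intervals of equal length on which $|f^*|\ge A$, with alternating signs. The total volume swept out by these intervals, multiplied by $A^2$, is $\gtrsim\Lambda^{-2m}\varepsilon^2$.

By Lemma 1, on a bounded segment containing the intervals, $f$ is within $e^{-\Lambda^2}$ of a piecewise polynomial with $\lesssim1+1/(\Lambda\gamma_i)$ pieces of degree at most $\Lambda^3$. The number of its breakpoints and isolated zeros is
$$
\lesssim\Lambda^3+\Lambda^{-3}/\ell_i=o(N).
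$$
Hence there are at least $N/4$ disjoint pairs of consecutive intervals across which it does not change sign. On one interval of each such pair, $|\widehat f-f^*|\ge A-e^{-\Lambda^2}\ge A/2$. Integrating over the lines completes the proof. ∎

*Proof of Theorem 1.* For (i), insert Proposition 2(b) into (5), and take $b$ so large that $\lambda\|f_0\|^2_{H_\gamma}\le1/n$. The claim follows from $nV=\Lambda^{-d}\varepsilon^{-2}$.

For (ii), use the target (8). If $\gamma_i\ge\Lambda^5\ell_i$ for some $i$, apply Proposition 3. Otherwise $\gamma\in(0,n^{-a}]^d$ for a fixed $a>0$, and $nV\lesssim\Lambda^{5d}\varepsilon^{-2}$. Proposition 1 then gives an excess risk $\gtrsim\Lambda^{-13d-4}\varepsilon^2$. ∎

**Lemma 3.** *Let $g_1,\dots,g_N$ have disjoint supports and $\|g_\nu\|^2_{L_2(X)}\asymp1/n$. If all signed sums $f$ of them satisfy $\|f\|_\infty+|f|_{\boldsymbol\alpha,p}\lesssim1$, then $\mathcal M_{n,p}(X)\gtrsim N/n$.*

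*Proof.* Take labels in $\{-1,1\}$ with mean $\theta\sum_\nu\pm g_\nu$, where $\theta$ is a small constant. Two sample laws that differ in one sign have Kullback–Leibler divergence at most $Cn\theta^2\|g_\nu\|^2\le1$. Assouad's lemma [16, Theorem 2.12] gives the claim. ∎

*Proof of Theorem 2.* By [17, Theorem 11.3], clipped least squares on a linear space $\mathcal S$ has expected excess risk at most $C\Lambda\dim\mathcal S/n+8\inf_{g\in\mathcal S}\mathcal E(g)$. Proposition 2(a) with $\varepsilon^{2+\kappa_\beta}=1/n$, or $\varepsilon^{2+\kappa_0}=1/n$ in the strongly convex case, yields the upper bounds.

For the lower bound, first let $\varepsilon^{2+\kappa_0}=1/n$. Apply (4) and Lemma 3 to $\asymp\varepsilon^{-\kappa_0}$ disjoint translates of $\varepsilon\prod_i\varphi(x_i/\varepsilon^{1/\alpha_i})$ in an interior cube. This gives the classical bound $n^{-2/(2+\kappa_0)}$.

Next let $\kappa=\sigma_\beta-1/\alpha_1$. There are $\asymp k^{-2m}\varepsilon^{-\kappa}$ functions (6), each of squared norm $\asymp\varepsilon^{2+\kappa}$. Choose $k$ with $\varepsilon^{2+\kappa}\asymp1/n$. Then (4), (7) and Lemma 3 give the bound $\Lambda^{-2m}n^{-2/(2+\kappa)}$. ∎

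*Proof of Theorem 3.* Let $A\in\mathbb R^{c\times m}$ be $(T,T_0)$-admissible in the sense of the Appendix, and let $\Phi$ be given by Theorem 4 with $r=\max_ir_i$. For $\beta=1$ and $\beta=2$ respectively, put
$$
X=\{|Ax'|_\infty<x_1<1,\ |x'|_\infty<2\},\qquad X=\{(x_1-1)^2+|Ax'|^2+\chi(x')<1\}.
$$
The first set is a convex polytope, and the second is convex with $C^\infty$ boundary. For small $h$ and $\delta=h^{1/\beta}$, both satisfy
$$
\{h/4<x_1<h,\ |Ax'|<\delta/4,\ |x'|_\infty<2\}\subset X\cap\{x_1<h\}\subset\{|Ax'|\le C\delta\}. \tag{14}
$$

Put $L=\delta^{1-1/T}$ and $a=\alpha_1+(T_0-1)/T$. Choose $N\asymp L^{-(m-c)}$ points $z_\nu\in\ker A\cap[-1,1]^m$, separated by a large multiple of $L$. The functions
$$
g_\nu(x)=h^a\varphi(x_1/h)\,\Phi\big((x'-z_\nu)/L\big)
$$
then have disjoint supports. Clearly $|\partial_1^sg_\nu|\lesssim h^{\alpha_1-s}$. For $i\ge2$ and $s\le r$, Theorem 4 and (14) show that on $X$,
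$$
|\partial_i^sg_\nu|\lesssim h^aL^{-s}(\delta/L)^{(T-1)s-T_0+1}=h^a\delta^{-(T_0-1)/T}\le h^{\alpha_1}.
$$
By (4), all signed sums have bounded seminorm for $p=\infty$.

Since $\Phi(0)=1$ and $\delta/L\to0$, (14) gives $\|g_\nu\|^2_{L_2(X)}\asymp h^{2a+1}\delta^c/N$. Choose $h$ so that this quantity is $\asymp1/n$. Lemma 3 yields $\mathcal M_{n,\infty}(X)\gtrsim n^{-2/(2+\kappa)}$ with
$$
\kappa=\frac{(1-1/T)(m-c)}{\beta\,(a+1/2+c/(2\beta))}\ge\frac{(1-1/T)(m-c)}{\beta\,(\alpha_1+(T_0-1)/T+(c+1)/2)}.
$$
Lemma 4 below now gives (i). For (ii), use Lemma 5 and note that $1/\zeta\le m\zeta\le2\alpha_1\zeta$. ∎

## 6. Discussion and Conclusions

When smoothness is assumed only on the input domain, the effective smoothness no longer determines the learning rate. For $1\le\beta\le2$, the exponent of [1] extends to Gaussian SVMs on all domains in $\mathcal X_\beta$ if and only if $\alpha_d\le\beta\alpha_1$. It extends to some estimator on all these domains if and only if $\sigma_\beta-1/\alpha_1\le\kappa_0$. Positive curvature restores the usual minimax exponent, whereas convexity and smoothness of the boundary do not.

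The results have some limits. Theorems 1 and 2 are worst-case statements, sharp up to logarithmic factors. Theorem 1(ii) allows every polynomially small $\lambda$, but not the exponentially small values used with fixed bandwidths in [18]. Theorem 3 controls all pure derivatives up to the required order, but no mixed ones. The exact worst-case exponent for convex domains in a fixed dimension remains open.

## Appendix

This appendix constructs functions whose pure derivatives vanish to high order on a subspace $E\subset\mathbb R^m$, although their trace on $E$ is a compactly supported bump. Coordinates on $\mathbb R^m$ are now numbered $1,\dots,m$, and a *form* is a homogeneous polynomial.

**Definition 2.** Let $T\ge2$ and $T_0\ge1$ be integers. A matrix $A\in\mathbb R^{c\times m}$ of rank $c$, with columns $a_j$, is *$(T,T_0)$-admissible* if the following holds whenever $1\le s\le K\le Ts-T_0$. For all forms $q_1,\dots,q_m$ of degree $K-s$ on $\mathbb R^c$ with $\partial_{a_i}^sq_j=\partial_{a_j}^sq_i$ for all $i,j$, there is a form $p$ of degree $K$ with $\partial_{a_j}^sp=q_j$ for all $j$.

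**Theorem 4 (Trace theorem).** *If $A$ is $(T,T_0)$-admissible and $r\in\mathbb N$, there is $\Phi\in C_c^\infty(\mathbb R^m)$ with $\Phi(0)=1$ and*
$$
|\partial_j^s\Phi(x)|\lesssim|Ax|^{\max\{0,\,(T-1)s-T_0+1\}}\qquad\text{for all } j\le m,\ s\le r.
$$

*Proof.* Let $E=\ker A$. Use coordinates $(z,y)$, where $z$ is the orthogonal projection of $x$ onto $E$ and $y=Ax$. Let $\mathcal I^k$ be the space of functions in $C_c^\infty$ whose derivatives of order less than $k$ vanish on $E$. For $k\le0$ this imposes no condition. The operator $\partial_j$ is the sum of $\partial_{a_j}$, acting on $y$, and a derivative in $z$. The latter preserves each $\mathcal I^k$.

Put $s_K=\lceil(K+T_0)/T\rceil\ge1$, and start from any $\Phi_0\in C_c^\infty$ with $\Phi_0(0)=1$. We construct $\Phi_K$ such that
$$
\Phi_K-\Phi_{K-1}\in\mathcal I^K,\qquad\partial_j^{s_K}\Phi_K\in\mathcal I^{K-s_K+1}\quad\text{for all }j. \tag{15}
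$$
The second condition is void for $K=0$.

Suppose $\Phi_{K-1}$ is given, and write $s=s_K$. If $K<s$, keep $\Phi_K=\Phi_{K-1}$. Otherwise, $s\ge s_{K-1}$ implies $\partial_j^s\Phi_{K-1}\in\mathcal I^{K-s}$. Let $q_j(z,\cdot)$ be the Taylor term of this function of degree $K-s$ in $y$. Comparing the terms of degree $K-2s$ in
$$
\partial_i^s\partial_j^s\Phi_{K-1}=\partial_j^s\partial_i^s\Phi_{K-1}
$$
gives $\partial_{a_i}^sq_j=\partial_{a_j}^sq_i$. If $K<2s$, both sides of this identity vanish.

Admissibility provides a form $p(z,\cdot)$. We choose it to depend linearly on $(q_j)$, so that it is smooth and compactly supported in $z$. Subtracting from $\Phi_{K-1}$ the product of $p$ and a cutoff in $y$ that equals one near zero gives (15).

Finally take $\Phi=\Phi_{Tr}$. For $s\le r$, put $K=Ts-T_0$. If $K\ge0$, then $s_K=s$ and $\Phi-\Phi_K\in\mathcal I^{K+1}$, so $\partial_j^s\Phi\in\mathcal I^{K-s+1}$. If $K<0$, only boundedness is asserted. ∎

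Our first admissible matrix rests on the classical duality between powers of linear forms and Hermite interpolation [19].

**Lemma 4.** *Let $c\ge2$. A matrix of rank $c$ whose columns are distinct points of $\{1\}\times\{0,1\}^{c-1}$ is $(2,c-1)$-admissible. Such a matrix exists whenever $c\le m\le2^{c-1}$.*

*Proof.* Existence is clear. Let $\mu=K-s$, so that $K\ge2\mu+c-1$. For each $j$, choose by integration a form $p_j$ of degree $K$ with $\partial_{a_j}^sp_j=q_j$. For a form $p$ of degree $K$ and $|\nu|=\mu$, we have $\partial^\nu\partial_a^sp=s!\,(\partial^\nu p)(a)$. It thus suffices to find $p$ with the same derivatives up to order $\mu$ as $p_j$ at each $a_j$.

After dehomogenizing, we need a polynomial of degree at most $K$ on $\mathbb R^{c-1}$ with prescribed derivatives up to order $\mu$ on $\{0,1\}^{c-1}$. Take any interpolating polynomial and expand it in the basis $\prod_iy_i^{\epsilon_i}(y_i^2-y_i)^{\nu_i}$, where $\epsilon_i\in\{0,1\}$. Deleting the terms with $|\nu|>\mu$ preserves the prescribed derivatives and leaves degree at most $2\mu+c-1$. ∎

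To obtain large $T$ we exploit the compatibility conditions. The argument is a finite-dimensional version of the Bochner–Kodaira–Hörmander identity [20], combined with the fact, familiar from compressed sensing, that the kernel of a random matrix contains no nearly sparse vectors.

**Lemma 5.** *Let $m$ be large, $\zeta=(\log m/m)^{1/3}$ and $c=\lceil m\zeta\rceil$. There is a $(T,T_0)$-admissible $A\in\mathbb R^{c\times m}$ with $T\asymp T_0/T\asymp1/\zeta$, where the constants are absolute.*

*Proof.* Put
$$
k=\Big\lfloor\frac c{64\log m}\Big\rfloor,\qquad\eta=\frac c{40m},\qquad T=\lfloor k\eta/4\rfloor,\qquad T_0=T\lceil4/\eta\rceil.
$$
Then $T$ and $T_0$ have the stated orders. Moreover, $1\le s\le K\le Ts-T_0$ implies $\eta s\ge4$ and $K\le k\eta s/4$.

*Step 1: the matrix.* For $l\le N$, the singular values of a standard Gaussian $N\times l$ matrix lie within $\sqrt l+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [21, Theorem II.13]. By a union bound, there is $A$ of rank $c$ with $\|A\|\le3\sqrt m$ in which any $k$ columns have least singular value at least $\sqrt c/2$. For $u\in E=\ker A$ and $|J|\le k$, it follows that $\frac{\sqrt c}2|u_J|\le3\sqrt m\,|u_{J^c}|$. Hence
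$$
|u_{J^c}|^2>\eta|u_J|^2\qquad\text{for all }u\in E\setminus\{0\},\ |J|\le k. \tag{16}
$$

*Step 2: a solution on $\mathbb R^m$.* Composition with $A$ identifies forms on $\mathbb R^c$ with forms on $\mathbb R^m$ whose gradient along $E$, denoted $\nabla_E$, vanishes. It turns $\partial_{a_j}$ into $\partial_j$.

Define a form $p_0$ of degree $K$ on $\mathbb R^m$ through its derivatives of order $|\nu|=K$. Set $\partial^\nu p_0=\partial^{\nu-se_j}q_j$ if $\nu_j\ge s$, and $\partial^\nu p_0=0$ if there is no such $j$. The compatibility conditions make this well defined, and $\partial_j^sp_0=q_j$ for all $j$.

Let $\Pi$ be the space of polynomials of degree less than $s$ in each variable. Subtracting from $p_0$ a form of degree $K$ in $\Pi$ preserves the equations $\partial_j^sp_0=q_j$. We must choose this form so that the gradient along $E$ vanishes. Since $\partial_j^s\nabla_Ep_0=\nabla_Eq_j=0$, the components of $\nabla_Ep_0$ lie in $\Pi$.

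*Step 3: an inner product.* Put $w_l=\min\{l,\eta(s-l)\}$ for $0\le l\le s$. Declare the polynomials
$$
b_\nu=\prod_j\frac{\sqrt{w_1\cdots w_{\nu_j}}}{\nu_j!}\,x_j^{\nu_j},\qquad 0\le\nu_j<s,
$$
to be an orthonormal basis of $\Pi$. Then $\partial_jb_\nu=\sqrt{w_{\nu_j}}\,b_{\nu-e_j}$. Since $w_0=w_s=0$, the adjoints on $\Pi$ satisfy
$$
[\partial_i,\partial_j^*]=0\quad(i\ne j),\qquad[\partial_j,\partial_j^*]\,b_\nu=(w_{\nu_j+1}-w_{\nu_j})\,b_\nu.
$$
The increment $w_{l+1}-w_l$ is always at least $-\eta$. It equals one if $l\le\eta s/4$, because then $l+1\le\eta s/2\le\eta s/(1+\eta)$.

*Step 4: positivity.* Among the forms $p$ of degree $K$ in $p_0+\Pi$, choose one minimizing $\sum_j\|G_j\|^2$, where $G=\nabla_Ep$. Since $G$ takes values in $E$, minimality means $\sum_j\partial_j^*G_j=0$.

Let $D_1,\dots,D_{m-c}$ be the derivatives along an orthonormal basis of $E$, and put $G^l=D_lp\in\Pi$. Then $\sum_lD_l^*G^l=\sum_j\partial_j^*G_j=0$ and $D_iG^l=D_lG^i$. Therefore
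$$
0=\sum_{i,l}\langle D_iD_l^*G^l,G^i\rangle=\sum_{i,l}\|D_iG^l\|^2+\sum_j\langle[\partial_j,\partial_j^*]G_j,G_j\rangle.
$$
Expand $G=\sum_{|\nu|=K-1}u^{(\nu)}b_\nu$, with coefficient vectors $u^{(\nu)}\in E$. The set $J(\nu)=\{j:\nu_j>\eta s/4\}$ has at most $4K/(\eta s)\le k$ elements. By Step 3,
$$
0\ge\sum_\nu\Big(\big|u^{(\nu)}_{J(\nu)^c}\big|^2-\eta\,\big|u^{(\nu)}_{J(\nu)}\big|^2\Big).
$$
Now (16) forces every $u^{(\nu)}$ to vanish. Thus $\nabla_Ep=0$, and $p$ is the required form. ∎
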